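# The Exact Worst-Case Noise Gain of Adaptive Filtering Through an Unknown Error Path

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how robust an adaptive filter can be when it sees its error only through an unknown filter $F$. The regressors are bounded, the noise is arbitrary, and $F$ is a time-invariant FIR filter with a known bound on its length. Robustness is measured by the $l_2$ gain from the noise to the *a priori* error, with any finite coefficient allowed on the initial weight error.

For paths that obey the small-gain condition $\max_\Omega|1-F|\le\Delta<1$ of Rupp and Sayed, the infimum of this gain over all causal algorithms is shown to be $\min\{(1-\Delta^2)^{-1/2},\sqrt2\}$. The formula holds for complex data, paths of two or more taps, and in the limit of long adaptive filters. In this sense, filtered-error LMS is optimal precisely when $\Delta\le1/\sqrt2$.

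It is further shown that the small-gain and positive-real conditions can be dropped. Given only positive upper and lower bounds on $|F|$, a deterministic algorithm that may inject probing tones achieves any gain above $\sqrt2$, whatever the phase of $F$. Its coefficient on the initial weight error is polynomial in the problem parameters, but very large.

## I. INTRODUCTION

In active noise control and related applications, the error of an adaptive filter is measured only after it has passed through a further filter, called the error path. Without such a path, the LMS algorithm has noise gain one, and no algorithm has less [2], [3]. Rupp and Sayed [1] extended this deterministic theory to filtered errors. They proved that the filtered-error LMS (FELMS) algorithm, which uses no model of the path, has finite gain when a certain feedback operator is a contraction. For regressors of constant energy, this forces the path to be strictly positive real.

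Here we ask how much of this restriction belongs to the algorithm and how much to the problem.

### A. The Price of an Unknown Path

We study guarantees of the form

$$\sum_{i=0}^N|e_a(i)|^2\le b\|\mathbf w\|^2+\gamma^2\sum_{i=0}^N|v(i)|^2, \tag{1}$$

where $e_a$ is the *a priori* error, $v$ is the noise, and $\mathbf w$ is the unknown weight vector (the initial guess is zero). The term $b\|\mathbf w\|^2$ is paid once, whereas $\gamma$ multiplies all the noise that ever enters. We therefore seek the smallest $\gamma$ for which some finite $b$ will do.

Over the paths with $\max_\Omega|1-F|\le\Delta$, the analysis in [1] gives the noise gain $(1+\Delta)/(1-\Delta)$, which is unbounded as $\Delta\to1$. For complex data, paths of at least two taps, and long adaptive filters, we prove that the best possible value is

$$\min\left\{\frac1{\sqrt{1-\Delta^2}},\ \sqrt2\right\}. \tag{2}$$

Moreover, every $\gamma>\sqrt2$ remains achievable when nothing is known about the phase of the path. It suffices to know a bound on its length and positive bounds on its magnitude response. The path may have the wrong sign, an unknown delay, or nonminimum-phase zeros. The constant $\sqrt2$ is the best possible for both real and complex data. Thus, not knowing the path costs exactly a factor of two in worst-case error power.

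### B. Relation to Earlier Work

Robust designs that use a model of the path appear in [1], [4], [5]. The positive-real condition can be relaxed by averaging, under assumptions on the input spectrum [6]. The path can also be identified on line [7], [8], or replaced by a search over update directions [9]. To our knowledge, none of these methods has been shown to satisfy (1) for all noises and regressors when the phase is unknown.

Finite $l_2$ gain under large uncertainty has a long history in adaptive control [10]. Gain bounds are available for finite sets of models [11], [12], and for fully actuated plants, where the bound is exponential in the dimension [13]. Exact minimax solutions are known for some structured problems [14], [15], and for a scalar plant under a peak criterion [16]. These works concern regulation. The present problem has an arbitrary regressor sequence, an unbounded weight vector, and a continuum of unknown dynamics, and its limiting gain does not grow with any dimension.

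Several ingredients of our algorithm are borrowed. The switching argument is a form of Blackwell's approachability method [17], in the style of regret matching [18]. A quadratic data matrix serves as the state in [11], where averages over models also appear. The probing amplitude is tied to the accumulated energy, as in [13]. Delay is handled by interleaving [19], and the LMS energy relation is that of [1].

### C. Notation

Regressors are row vectors, and $*$ denotes conjugate transposition. Signals vanish at negative times. We write $\|x\|_N^2=\sum_{i=0}^N|x(i)|^2$ and $\|F\|_\infty=\max_\Omega|F(e^{j\Omega})|$, and $q^{-1}$ is the unit delay. Matrices carry the Frobenius norm, with $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}\mathbf{AB}$ for Hermitian matrices. "Real data" means that all signals, weights, and paths are real. Statements hold for both real and complex data unless one is specified.

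## II. THE FILTERED-ERROR PROBLEM

Let $d(i)=\mathbf u_i\mathbf w+v(i)$, where $\mathbf w$ has $M$ entries and $\|\mathbf u_i\|\le1$. At time $i$, an algorithm produces an estimate $c(i)$ of $\mathbf u_i\mathbf w$ and then measures $y(i)$, where

$$e_a(i)=\mathbf u_i\mathbf w-c(i),\qquad \tilde e_a(i)=e_a(i)+v(i),\qquad y(i)=F[\tilde e_a(i)]=\sum_{k=0}^{n-1}f_k\tilde e_a(i-k). \tag{3}$$

An *algorithm* is any deterministic rule that computes $c(i)$ from $\mathbf u_0,\dots,\mathbf u_i$ and $y(0),\dots,y(i-1)$.

For a class $\mathcal F$ of paths, let $\gamma_M(\mathcal F)$ be the infimum of the numbers $\gamma$ for which one algorithm and one finite $b$ satisfy (1) for all $F\in\mathcal F$, $N$, $\mathbf w$, $v$, and regressors. Multiplying all paths by the same nonzero constant does not change $\gamma_M$. We consider two classes of paths with at most $n$ taps:

$$\mathcal D(n,\Delta)=\{F:\|1-F\|_\infty\le\Delta\},\qquad \mathcal U(n,\kappa)=\{F:1\le|F(e^{j\Omega})|\le\kappa\ \text{for all }\Omega\}.$$

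Throughout, $0<\Delta<1$. The second class places no condition on the phase.

### A. The Small-Gain Bound

FELMS uses

$$c(i)=\mathbf u_i\mathbf w_{i-1},\qquad \mathbf w_i=\mathbf w_{i-1}+\alpha\mathbf u_i^*y(i),\qquad \mathbf w_{-1}=\mathbf 0. \tag{4}$$

For unit-norm regressors and $\|1-\alpha F\|_\infty<1$, the result of [1, Sec. V-C] gives

$$\|e_a\|_N\le\frac{\|\mathbf w\|+\|\alpha F\|_\infty\|v\|_N}{1-\|1-\alpha F\|_\infty}. \tag{5}$$

### B. The Best Gain of FELMS

For a fair comparison with other algorithms, we first tighten the passivity argument behind (5).

*Lemma 1:* Over $\mathcal D(n,\Delta)$, recursion (4) with a small enough step size achieves any $\gamma>(1-\Delta^2)^{-1/2}$. For complex data, no constant step size $\alpha>0$ achieves $\gamma<(1-\Delta^2)^{-1/2}$.

*Proof:* Expanding $\|\mathbf w-\mathbf w_i\|^2$ and summing gives

$$2\operatorname{Re}\sum_{i=0}^Ne_a^*(i)y(i)\le\alpha^{-1}\|\mathbf w\|^2+\alpha\|y\|_N^2.$$

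By causality, $\|\tilde e_a-y\|_N\le\Delta\|\tilde e_a\|_N$ and $\|y\|_N\le2\|\tilde e_a\|_N$. Since $v=\tilde e_a-e_a$, for $\alpha<1/4$ we obtain

$$\begin{aligned}\|v\|_N^2+\alpha^{-1}\|\mathbf w\|^2&\ge(1-4\alpha)\|\tilde e_a\|_N^2-2\Delta\|e_a\|_N\|\tilde e_a\|_N+\|e_a\|_N^2\\&\ge\left(1-\frac{\Delta^2}{1-4\alpha}\right)\|e_a\|_N^2.\end{aligned}$$

This proves the first claim.

For the second, take a constant unit regressor and the one-tap path $f_0=1-\Delta^2+j\Delta\sqrt{1-\Delta^2}$, which has $|1-f_0|=\Delta$. Then $e_a(i+1)=(1-\alpha f_0)e_a(i)-\alpha f_0v(i)$. The gain is infinite if $|1-\alpha f_0|\ge1$. Otherwise, it equals

$$\frac{\alpha|f_0|}{1-|1-\alpha f_0|}\ge\frac{|f_0|}{\operatorname{Re}f_0}=\frac1{\sqrt{1-\Delta^2}}.\qquad\blacksquare$$

## III. A LOWER BOUND FOR ALL ALGORITHMS

We construct a single record of regressors and measurements that has several explanations, each with its own path, weight vector, and noise. An algorithm produces the same output under all of them.

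### A. Indistinguishable Paths

Let $\Theta$ be a finite set. Let $\chi_1,\dots,\chi_L$ be functions of modulus one on $\Theta$ such that $1,\chi_1,\dots,\chi_L$ are orthonormal under the uniform average. Given coefficients $a_k$, define

$$H_\theta=1+\sum_{k=1}^La_k\chi_k(\theta)q^{-k},\qquad \sigma=\sum_{k=1}^L|a_k|^2.$$

*Lemma 2:* Suppose that $0<\sigma\le1$ and that $\mathcal F$ contains paths $F_\theta$, $\theta\in\Theta$, for which $T=F_\theta H_\theta$ does not depend on $\theta$. (For real data, let the $H_\theta$ be real.) Then $\gamma_M^2(\mathcal F)\ge1+\sigma$ for every $M\ge L$.

*Proof:* Fix an algorithm that satisfies (1). We use regressors with shift structure,

$$\mathbf u_i=M^{-1/2}[u(i),\dots,u(i-M+1)],$$

with $u(i)=0$ for $i\le0$. Once the algorithm has produced $c(i)$, choose $u(i+1)=\pm1$ so that $u(i+1)\operatorname{Re}c(i)\le0$. Then set

$$\zeta(i)=\frac{u(i+1)+c(i)}{1+\sigma},\qquad \xi(i)=u(i+1)-\zeta(i),\qquad y(i)=T[\xi(i)].$$

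This defines the record recursively. Note that $\xi(i)+c(i)=\sigma\zeta(i)$.

For each $\theta$, take the path $F_\theta$ and the weight vector

$$\mathbf w_\theta=\sqrt M\operatorname{col}\{a_1\chi_1(\theta),\dots,a_L\chi_L(\theta),0,\dots,0\}.$$

The corresponding error is

$$e_\theta(i)=-c(i)+\sum_{k=1}^La_k\chi_k(\theta)u(i+1-k).$$

Choose the noise

$$v_\theta(i)=H_\theta[\xi(i)]-e_\theta(i)=\sigma\zeta(i)-\sum_{k=1}^La_k\chi_k(\theta)\zeta(i-k).$$

Then $F_\theta[e_\theta+v_\theta]=T[\xi]=y$, so each triple $(F_\theta,\mathbf w_\theta,v_\theta)$ generates the record.

Put $X=N+1+\|c\|_N^2$. The choice of signs gives $\|\zeta\|_N^2\le X/(1+\sigma)^2$. By orthonormality and $\sigma\le1$,

$$\operatorname{avg}_\theta\|v_\theta\|_N^2\le(\sigma^2+\sigma)\|\zeta\|_N^2\le\frac{\sigma X}{1+\sigma},$$

$$\operatorname{avg}_\theta\|e_\theta\|_N^2\ge\|c\|_N^2+\sigma(N+1-L)\ge\sigma(X-L).$$

Since $\|\mathbf w_\theta\|^2=M\sigma$, averaging (1) over $\theta$ yields $X-L\le bM+\gamma^2X/(1+\sigma)$. Letting $N\to\infty$ proves the claim. ∎

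### B. Three Families of Paths

*Theorem 1:* The following bounds hold.

i) For complex data and $n\ge2$,
$$\gamma_M^2(\mathcal D(n,\Delta))\ge\min\{2,\ 1+\Delta^2+\cdots+\Delta^{2M}\}.$$
For real data and $n\ge2$, $\gamma_M^2(\mathcal D(n,\Delta))\ge1+\Delta^2$.

ii) For complex data and every $\kappa>1$, $\gamma_M(\mathcal U(n,\kappa))\ge\sqrt2$ for all sufficiently large $n$ and $M$.

iii) There is an absolute constant $\kappa_0$ such that, also for real data, $\gamma_M(\mathcal U(n,\kappa))\ge\sqrt2$ whenever $n\ge7$, $M\ge2$, and $\kappa\ge\kappa_0$.

*Proof:* In i) and ii), let $\Theta$ be the set of $(L+1)$th roots of unity and let $\chi_k(\theta)=\theta^k$.

For i), take $L=M$ and $a_k=\rho^k$, where $\rho\le\Delta$ is as large as possible subject to $\sigma\le1$. The paths $F_\theta=1-\rho\theta q^{-1}$ lie in $\mathcal D(2,\Delta)$, and $F_\theta H_\theta=1-\rho^{L+1}q^{-L-1}$. For real data, take $L=1$.

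For ii), consider

$$B(z)=\frac{1+\sqrt2z}{1+z/\sqrt2}=1-\sum_{k\ge1}(-z/\sqrt2)^k,$$

which has modulus $\sqrt2$ on the unit circle. For $L\ge3$, let $a_1,\dots,a_L$ be its Taylor coefficients, except that $a_L$ is multiplied by $\sqrt2$. Then $\sigma=1$. On the circle, $1+\sum a_kz^k$ differs from $B$ by at most $\sqrt2\,t_L$, where $t_L=2^{1-L/2}$. Hence, the paths

$$F_\theta=\big(\sqrt2(1-t_L)\big)^{-L}\prod_{\theta'\ne\theta}H_{\theta'}$$

have $L^2+1$ taps and magnitudes between $1$ and $((1+t_L)/(1-t_L))^L$. The last quantity tends to one as $L\to\infty$.

For iii), take $L=2$, $\Theta=\{\pm1\}^2$, $\chi_k(\theta)=\theta_k$, and $a_1=a_2=1/\sqrt2$. Each polynomial $1\pm z/\sqrt2\pm z^2/\sqrt2$ is real and nonzero at $z=\pm1$, and the product of its roots has modulus $\sqrt2$. It therefore has no root on the unit circle. Let $F_\theta$ be the product of the other three filters, multiplied by a common constant large enough that all $|F_\theta|\ge1$. ∎

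## IV. AN ALGORITHM THAT NEEDS NO PHASE INFORMATION

We now construct an algorithm for $\mathcal U(n,\kappa)$. The construction rests on the identity

$$2|x|^2-|2x-e|^2=|e|^2-2|x-e|^2. \tag{6}$$

For $x=\tilde e_a$ and $e=e_a$, the right-hand side is $|e_a|^2-2|v|^2$. Since $\tilde e_a$ is not measured, we shall control the left-hand side simultaneously for all candidate reconstructions of $\tilde e_a$ from $y$.

Given $0<\epsilon\le1$, fix

$$\eta=\frac\epsilon{60},\quad K=\lceil\kappa^2\ln(1/\eta)\rceil,\quad D=nK,\quad m=2D+1,\quad \delta=\frac{\eta}{44m\kappa^2},$$

$$\beta=10^{-4}\delta^3,\qquad \lambda=10^{-8}\delta^6/m^4,\qquad \mu=10^{-14}\delta^8/m^4. \tag{7}$$

### A. Candidate Inverses

For $i\ge0$, define

$$\mathbf y_i=[y(i-D),\dots,y(i+D)],\qquad \mathcal E(N)=\sum_{i=0}^N\|\mathbf y_i\|^2.$$

The vector $\mathbf y_i$ is available when $c(i+D+1)$ is chosen. A *candidate* is a column $\mathbf h=\operatorname{col}\{h_{-D},\dots,h_D\}$. Its reconstruction of $\tilde e_a$ and its frequency response are

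$$x_h(i)=\mathbf y_i\mathbf h,\qquad H_h(\Omega)=\sum_{k=-D}^Dh_ke^{jk\Omega}.$$

Every $F\in\mathcal U(n,\kappa)$ has a candidate with

$$\|\mathbf h\|\le\|H_h\|_\infty\le1,\qquad \|H_hF-1\|_\infty\le\eta. \tag{8}$$

Indeed, take $H_h=\kappa^{-2}F^*\sum_{l=0}^{K-1}(1-|F|^2/\kappa^2)^l$. This trigonometric polynomial has degree at most $D$, and its coefficients are real if those of $F$ are. Also, $H_hF=1-(1-|F|^2/\kappa^2)^K$ lies in $[1-\eta,1]$, which gives (8).

### B. A Bank of LMS Filters

The algorithm keeps an $M\times1$ vector $\hat{\mathbf w}_i$ and an $M\times m$ matrix $\mathbf W_i$, both zero for $0\le i\le D$. It computes

$$\begin{aligned}c(i)&=\mathbf u_i\hat{\mathbf w}_i+g(i),&\qquad \hat{\mathbf w}_{i+D+1}&=\hat{\mathbf w}_i+\mu\mathbf u_i^*g(i),\\ \mathbf p_i&=\mathbf u_i\mathbf W_i,&\qquad \mathbf W_{i+D+1}&=\mathbf W_i+\mu\mathbf u_i^*(\mathbf y_i-\mathbf p_i).\end{aligned} \tag{9}$$

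The scalar $g(i)$ is specified below. For each candidate, define

$$\hat e_h(i)=2\mathbf p_i\mathbf h-g(i),\qquad r_h(i)=2x_h(i)-\hat e_h(i)=g(i)+2(\mathbf y_i-\mathbf p_i)\mathbf h.$$

The next lemma allows us to replace the unknown $e_a$ on the left of (6) by the known $\hat e_h$.

*Lemma 3:* For any sequences $g$ and $y$, and all $\mathbf h$, $\mathbf w$, $i$, and $N$,

$$(1-\mu)\|r_h\|_N^2\le\frac{D+1}\mu\|\mathbf w\|^2+\|2x_h-e_a\|_N^2, \tag{10}$$

$$\sum_{i=0}^N\|\mathbf p_i\|^2\le\mathcal E(N),\qquad \|\mathbf p_i\|^2\le\mu\,\mathcal E(i-D-1). \tag{11}$$

*Proof:* An LMS step $\mathbf a^+=\mathbf a+\mu\mathbf u^*(t-\mathbf{ua})$ with target $t$ satisfies, for every $\mathbf w$, the energy relation [1, eq. (8)]

$$\|\mathbf w-\mathbf a^+\|^2+\mu|\mathbf u(\mathbf w-\mathbf a)|^2+\mu(1-\mu\|\mathbf u\|^2)|t-\mathbf{ua}|^2=\|\mathbf w-\mathbf a\|^2+\mu|t-\mathbf{uw}|^2.$$

Along each residue class of times modulo $D+1$, the vector $\hat{\mathbf w}_i+2\mathbf W_i\mathbf h$ performs LMS steps with target $c(i)+2x_h(i)$ and residual $r_h(i)$. Summing the relation over all classes gives (10).

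Each column of $\mathbf W_i$ also performs LMS steps, with an entry of $\mathbf y_i$ as its target. Summing the relation with $\mathbf w=\mathbf0$ gives the first part of (11) and $\|\mathbf W_i\|^2\le\mu\mathcal E(i-D-1)$. The second part follows. ∎

### C. Cancelling and Probing

Define the *score* of a candidate and the *activity* of the system by

$$z_h(i)=2|x_h(i)|^2-|r_h(i)|^2,\qquad s(i)=|g(i)|^2+\|\mathbf y_i\|^2+\|\mathbf p_i\|^2.$$

By (6),

$$z_h(i)=|\hat e_h(i)|^2-2|x_h(i)-\hat e_h(i)|^2. \tag{12}$$

We want the accumulated score to stay small for every $\|\mathbf h\|\le1$. All scores are encoded in the Hermitian matrices

$$\mathbf Z_i=2\,[0,\ \mathbf y_i]^*[0,\ \mathbf y_i]-[g(i),\ 2(\mathbf y_i-\mathbf p_i)]^*[g(i),\ 2(\mathbf y_i-\mathbf p_i)]-\delta s(i)\operatorname{diag}\{1,0,\dots,0\}.$$

Indeed, with $\boldsymbol\Pi(\mathbf h)=\operatorname{col}\{1,\mathbf h\}\operatorname{col}\{1,\mathbf h\}^*$, we have

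$$\langle\boldsymbol\Pi(\mathbf h),\mathbf Z_i\rangle=z_h(i)-\delta s(i),\qquad \|\mathbf Z_i\|\le11s(i). \tag{13}$$

Write $\Pi_{00}$ for the leading entry of a matrix $\boldsymbol\Pi$ of order $m+1$, and introduce the closed convex cone

$$\mathcal C=\{\boldsymbol\Pi\succeq\mathbf0:\ \operatorname{tr}\boldsymbol\Pi\le2\Pi_{00}\}.$$

For real data, its elements are taken to be real. The cone contains $\boldsymbol\Pi(\mathbf h)$ whenever $\|\mathbf h\|\le1$, and its elements satisfy $\Pi_{00}\le\|\boldsymbol\Pi\|\le2\Pi_{00}$.

Every nonzero $\boldsymbol\Pi\in\mathcal C$ can be written as

$$\boldsymbol\Pi=\Pi_{00}\,\mathsf E\,\boldsymbol\Pi(\mathbf h),\qquad \mathsf E\|\mathbf h\|^2\le1, \tag{14}$$

where $\mathsf E$ is an average over finitely many candidates. To see this, read the mean $\bar{\mathbf h}$ from the first column of $\boldsymbol\Pi/\Pi_{00}$, factor the Schur complement of its leading entry as $\sum_{l=1}^m\mathbf c_l\mathbf c_l^*$, and average over the points $\bar{\mathbf h}\pm\sqrt m\,\mathbf c_l$. This average is only a device; nothing in the algorithm is random.

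The following functions depend on $\boldsymbol\Pi$ alone:

$$\bar H=\mathsf EH_h,\qquad P=\mathsf E|H_h|^2,\qquad \phi=2|\bar H|^2-P.$$

Given $\boldsymbol\Pi\in\mathcal C$, an amplitude $A\ge0$, and a starting time $i_0$, define the *rule* $(\boldsymbol\Pi,A,i_0)$ as follows.

1) *Rest:* If $\boldsymbol\Pi=\mathbf0$, set $g(i)=0$.
2) *Cancel:* If $\boldsymbol\Pi\ne\mathbf0$ and $\phi(\Omega)\ge0$ for all $\Omega$, set $g(i)=2\mathbf p_i\bar{\mathbf h}$.
3) *Probe:* Otherwise, fix $\Omega_0$ with $\phi(\Omega_0)<0$ and set $g(i)=Ae^{j\Omega_0(i-i_0)}$. For real data, use the real part of this tone.

Thus, the algorithm cancels if the mean candidate carries at least half of the average power at every frequency. If it does not, the algorithm probes at a frequency where the candidates disagree. In both cases, the average score is small.

*Lemma 4:* Let $\boldsymbol\Pi\in\mathcal C$ be nonzero, and let $I$ be a finite interval of nonnegative times starting at $i_0-D$. Suppose that $|g(i)|\le A$ and $\|\mathbf p_i\|\le\delta A/400$ on $I$, and that the rule $(\boldsymbol\Pi,A,i_0)$ is used for $i\in I$, $i\ge i_0$. Then, for any measurements,

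$$\sum_{i\in I}\mathsf Ez_h(i)\le\frac\delta2\sum_{i\in I}s(i)+\frac{10^3m^4}{\delta^2}A^2.$$

*Proof:* See Appendix A. ∎

### D. The Switching Law

Time is divided into epochs $I_k=(\tau_{k-1},\tau_k]$, $k\ge1$, with $\tau_0=-1$. Put

$$\mathcal E_k=\mathcal E(\tau_{k-1}),\qquad A_k=\sqrt{\lambda\mathcal E_k},\qquad \mathbf Q_k=\sum_{i=0}^{\tau_{k-1}}\mathbf Z_i,$$

and let $\boldsymbol\Pi_k$ be the point of $\mathcal C$ nearest to $\mathbf Q_k$. The epoch ends at the first time $\tau_k$ for which

$$\sum_{i=\tau_{k-1}+1}^{\tau_k}s(i)>\beta\mathcal E_k. \tag{15}$$

If there is no such time, then $\tau_k=\infty$.

The algorithm uses the rule $(\boldsymbol\Pi_k,A_k,\tau_{k-1}+D+1)$ for $\tau_{k-1}+D<i\le\tau_k+D$, and sets $g(i)=0$ for $i<D$. The shift by $D$ makes the law causal. Together with (9), this defines the algorithm completely.

*Lemma 5:* For any measurements, every $N$, and every $\|\mathbf h\|\le1$,

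$$\sum_{i=0}^Nz_h(i)\le\delta\sum_{i=0}^Ns(i)+4\delta\,\mathcal E(N).$$

*Proof:* See Appendix B. ∎

### E. The Robustness Bound

We can now prove the guarantee. It also allows an additional noise $\nu$ at the sensor.

*Theorem 2:* Let $F\in\mathcal U(n,\kappa)$, $\|\mathbf u_i\|\le1$, and $y=F[\tilde e_a]+\nu$. For all $M$, $N$, $\mathbf w$, $v$, and $\nu$, the algorithm satisfies

$$\|e_a\|_N^2\le b\|\mathbf w\|^2+(2+\epsilon)\big(\|v\|_N+\|\nu\|_N\big)^2,\qquad b=\frac{2(D+1)}\mu. \tag{16}$$

The constant $b$ is independent of $M$ and is bounded by a polynomial in $n$, $\kappa$, and $1/\epsilon$.

*Proof:* Let $\mathbf h$ be as in (8), and write $\mathcal E=\mathcal E(N)$. From (11) and the definition of $r_h$,

$$\|g\|_N^2\le2\|r_h\|_N^2+32\mathcal E,\qquad \sum_{i=0}^Ns(i)\le\|g\|_N^2+2\mathcal E. \tag{17}$$

Lemma 5 therefore gives

$$2\|x_h\|_N^2\le(1+2\delta)\|r_h\|_N^2+38\delta\mathcal E.$$

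Multiply by $(1-\mu)/(1+2\delta)$, which lies in $[1-3\delta,1]$. Using (10), the bound $\|x_h\|_N^2\le\mathcal E$, and (6), we obtain

$$\|e_a\|_N^2\le2\|x_h-e_a\|_N^2+\frac{D+1}\mu\|\mathbf w\|^2+44\delta\mathcal E. \tag{18}$$

By causality, neither side of (16) depends on the noises after time $N$. We may thus take $\nu(i)=0$ and $v(i)=-e_a(i)$ for $i>N$, so that $\tilde e_a$ vanishes there. Put $X=\|\tilde e_a\|_N$ and $Y=\|v\|_N+\|\nu\|_N$. By (7) and (8),

$$\|x_h-e_a\|_N\le Y+\eta X,\qquad 44\delta\mathcal E\le\frac\eta{\kappa^2}(\kappa X+Y)^2\le2\eta(X^2+Y^2).$$

Also, $2(Y+\eta X)^2\le2(1+\eta)Y^2+4\eta X^2$ and $X^2\le2\|e_a\|_N^2+2Y^2$. Substitution in (18) gives

$$(1-12\eta)\|e_a\|_N^2\le(2+16\eta)Y^2+\frac{D+1}\mu\|\mathbf w\|^2.$$

Since $\eta=\epsilon/60\le1/60$, this implies (16). ∎

## V. THE OPTIMAL NOISE GAIN

### A. Matching the Bounds

*Theorem 3:* For all $n$, $\kappa\ge1$, and $M$,

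$$\gamma_M(\mathcal U(n,\kappa))\le\sqrt2,$$

with equality in cases ii) and iii) of Theorem 1. Moreover, for complex data and $n\ge2$,

$$\lim_{M\to\infty}\gamma_M(\mathcal D(n,\Delta))=\min\left\{\frac1{\sqrt{1-\Delta^2}},\ \sqrt2\right\}.$$

In the latter setting, $\gamma_M(\mathcal D(n,\Delta))=\sqrt2$ as soon as $\Delta^2+\cdots+\Delta^{2M}\ge1$.

*Proof:* The first assertion follows from Theorems 1 and 2. Dividing the paths in $\mathcal D(n,\Delta)$ by $1-\Delta$ places them in $\mathcal U(n,(1+\Delta)/(1-\Delta))$. Hence, $\gamma_M(\mathcal D(n,\Delta))\le\sqrt2$, and Lemma 1 supplies the other upper bound. Theorem 1 i) gives the matching lower bounds. ∎

### B. Interpretation

For complex data and long filters, there are two regimes. When $\Delta\le1/\sqrt2$, no causal algorithm improves on the limiting noise gain of FELMS with a small step size. When $\Delta>1/\sqrt2$, FELMS is strictly suboptimal for every constant step size, by a factor that is unbounded as $\Delta\to1$.

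Beyond this threshold, the optimal gain stops growing. Knowing that the path satisfies the small-gain condition is then worth no more than knowing bounds on its magnitude. Conversely, by Theorem 1 ii), knowing the magnitude of a long path to within any fixed tolerance does not bring the gain below $\sqrt2$.

Theorem 2 also extends the error-convergence statements of [1, Sec. IV-B] to paths of arbitrary phase. Let $\nu=0$. If $v$ has finite energy, so does $e_a$, and hence $e_a(i)\to0$. In that case $\mathcal E(N)$ is bounded, so (10) and (17) show that the probing signal dies out as well. If $v$ has finite power, the error power is at most $2+\epsilon$ times the noise power. No excitation condition is needed.

### C. An Example

The path used in the simulations of [1] is $F=1-1.2q^{-1}+0.72q^{-2}$. It has $\|F\|_\infty=2.92$ and $\operatorname{Re}F(e^{j1.2})<0.0343$. Thus, $1-\|1-\alpha F\|_\infty<0.0343\alpha$, and the noise coefficient in (5) exceeds 85 for every admissible step size.

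The zeros of this path have modulus $\sqrt{0.72}$, so a multiple of it lies in some class $\mathcal U(3,\kappa)$. Theorem 2 then guarantees the noise gain 1.42, with one algorithm, for every three-tap path that obeys the same magnitude bounds. This includes $-F$ and the nonminimum-phase path obtained by reversing the taps.

## VI. CONCLUDING REMARKS

We have shown that the positive-real condition is a limitation of the gradient recursion and not of the filtered-error problem. For FIR paths with known bounds on length and magnitude, every noise gain above $\sqrt2$ is achievable, and no smaller constant serves for all such classes.

The algorithm is meant to locate this limit. The constants in (7) were not optimized, and the resulting $b$ is far too large for practical use. Some dependence on the path length is unavoidable, since a delay of $n-1$ samples already forces $b\ge n$.

We have not determined the best tradeoff between $b$ and $\gamma$, or whether the infimum is attained. For the class $\mathcal D(n,\Delta)$, our bounds also leave a gap for real data and for short filters not covered by Theorem 3.

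## APPENDIX A
## PROOF OF LEMMA 4

Write $S=\sum_{i\in I}s(i)$. By (12) and (14), on $I$ we have

$$\mathsf Ez_h(i)\le\mathsf E|\hat e_h(i)|^2\le(2\|\mathbf p_i\|+|g(i)|)^2\le4A^2.$$

*1) Trimming the Interval:* Call a time $i\in I$ *quiet* if $i\ge i_0$ and $\|\mathbf y_i\|^2\le32A^2/\delta$. Let $J=[i_1,i_2]$ extend from the first quiet time to the last. At most $D$ times of $I$ precede $i_0$. Every other time outside $J$ satisfies $4A^2<(\delta/8)\|\mathbf y_i\|^2$. Therefore,

$$\sum_{i\in I\setminus J}\mathsf Ez_h(i)\le4DA^2+\frac\delta8\sum_{i\in I\setminus J}\|\mathbf y_i\|^2. \tag{19}$$

If there is no quiet time, this proves the lemma.

For sequences on $\mathbb Z$ that depend on $\mathbf h$, write $\|a\|_{\mathsf E}^2=\mathsf E\sum_i|a(i)|^2$ and

$$\Gamma(e,x)=\|e\|_{\mathsf E}^2-2\|x-e\|_{\mathsf E}^2.$$

Let $e$ and $x$ equal $\hat e_h$ and $x_h$ on $J$ and vanish elsewhere. By (12), the sum over $J$ that remains to be bounded is $\Gamma(e,x)$.

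*2) Passing to a Full Convolution:* Let $y_J$ equal $y$ on $J$ and vanish elsewhere. Put $x^\circ(i)=\sum_kh_ky_J(i+k)$ for all $i\in\mathbb Z$. The sequences $x$ and $x^\circ$ differ at no more than $4D$ times. At each of these, the difference involves only samples that are entries of $\mathbf y_{i_1}$ or $\mathbf y_{i_2}$. By the Cauchy–Schwarz inequality, $R=\|x-x^\circ\|_{\mathsf E}$ satisfies

$$R^2\le4D\big(\|\mathbf y_{i_1}\|^2+\|\mathbf y_{i_2}\|^2\big)\le128mA^2/\delta. \tag{20}$$

For any sequence $e^\circ$, with $\rho=\|e-e^\circ\|_{\mathsf E}$, we claim that

$$\Gamma(e,x)\le\max\{\Gamma(e^\circ,x^\circ),0\}+(3R+5\rho)\|e^\circ\|_{\mathsf E}+\rho^2. \tag{21}$$

To verify this, let $t=\min\{\|x^\circ-e^\circ\|_{\mathsf E},\ \|e^\circ\|_{\mathsf E}/\sqrt2\}$. The triangle inequality gives $\|x-e\|_{\mathsf E}^2\ge t^2-2t(R+\rho)$. Hence,

$$\Gamma(e,x)\le(\|e^\circ\|_{\mathsf E}+\rho)^2-2t^2+4t(R+\rho).$$

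Now (21) follows from $\|e^\circ\|_{\mathsf E}^2-2t^2=\max\{\Gamma(e^\circ,x^\circ),0\}$ and $4t\le3\|e^\circ\|_{\mathsf E}$.

Below, $Y_J(\Omega)=\sum_iy_J(i)e^{-j\Omega i}$, so that $x^\circ$ has transform $H_hY_J$. Integrals are over one period with respect to $d\Omega/2\pi$.

*3) The Cancelling Rule:* Take $e^\circ=e$, so that $\rho=0$. On $J$, $e(i)=2\mathbf p_i(\mathbf h-\bar{\mathbf h})$. Thus, $\mathsf Ee=0$ and $\|e^\circ\|_{\mathsf E}\le2\sqrt S$. By (6), Jensen's inequality, and Parseval's relation,

$$\Gamma(e^\circ,x^\circ)=2\|x^\circ\|_{\mathsf E}^2-\|2x^\circ-e\|_{\mathsf E}^2\le2\|x^\circ\|_{\mathsf E}^2-4\sum_i|\mathsf Ex^\circ(i)|^2=-2\int\phi\,|Y_J|^2\le0.$$

*4) The Probing Rule:* Take $e^\circ=-g$ on $J$ and zero elsewhere, so that $\|e^\circ\|_{\mathsf E}\le\sqrt S$.

Let $\ell$ be the number of times $i\ge i_0$ in $I$. We have $S\ge\ell A^2/10$. This is clear for a complex tone. For a real tone, sum the inequality $\cos^2a+\cos^22a\ge7/16$ over $a=l\Omega_0$, $0\le l<\ell/2$, to get $\sum_{l=0}^{\ell-1}\cos^2(l\Omega_0)\ge7\ell/64$. Consequently,

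$$\rho^2\le4\ell(\delta A/400)^2\le\delta^2S/4000,\qquad 5\rho\|e^\circ\|_{\mathsf E}+\rho^2\le\delta S/8.$$

Let $\omega(\Omega)$ be the distance on the circle from $\Omega$ to $\Omega_0$. For real data, where $\phi$ is even, let it be the distance to $\{\Omega_0,-\Omega_0\}$. The trigonometric polynomial $\phi$ has degree at most $2D$, and $|\phi|\le P\le m$. By Bernstein's inequality, its derivative is bounded by its degree times its maximum modulus, and hence by $m^2$. Since $\phi(\Omega_0)<0$, it follows that $\phi\le m^2\omega$. Summing a geometric series shows that the transform $G$ of the tone restricted to $J$ satisfies $\omega|G|\le\pi A$.

Put $\delta'=\delta/8$. Maximizing over $Y_J$ at each frequency gives

$$\begin{aligned}\Gamma(e^\circ,x^\circ)-\delta'\int|Y_J|^2&=\int\Big(-|G|^2-4\operatorname{Re}(G^*\bar HY_J)-(2P+\delta')|Y_J|^2\Big)\\&\le\int|G|^2\,\frac{2\phi-\delta'}{2P+\delta'}\\&\le\int|G|^2\,\frac{m^4\omega^2}{\delta'^2}\ \le\ \frac{64\pi^2m^4A^2}{\delta^2}.\end{aligned}$$

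Here we used $2m^2\omega-\delta'\le m^4\omega^2/\delta'$. Note also that $\int|Y_J|^2\le\sum_{i\in J}\|\mathbf y_i\|^2$.

*5) Collecting Terms:* Under either rule, (20) gives

$$3R\|e^\circ\|_{\mathsf E}\le6R\sqrt S\le\frac{\delta S}4+\frac{36R^2}\delta\le\frac{\delta S}4+\frac{4608\,mA^2}{\delta^2}.$$

Adding (19) and (21), we arrive at

$$\sum_{i\in I}\mathsf Ez_h(i)\le\Big(\frac18+\frac18+\frac14\Big)\delta S+\big(4D+4608m+64\pi^2m^4\big)\frac{A^2}{\delta^2}.$$

Since $m\ge3$, the last parenthesis is at most $10^3m^4$. ∎

## APPENDIX B
## PROOF OF LEMMA 5

Define

$$V(\mathbf Q)=\max\{\langle\boldsymbol\Pi,\mathbf Q\rangle:\ \boldsymbol\Pi\in\mathcal C,\ \|\boldsymbol\Pi\|\le1\}.$$

This function is nonnegative and subadditive. Because $\boldsymbol\Pi_k$ is the projection of $\mathbf Q_k$ on a closed convex cone, $\mathbf Q_k-\boldsymbol\Pi_k$ is orthogonal to $\boldsymbol\Pi_k$ and has nonpositive inner product with every element of $\mathcal C$. Hence, for any Hermitian $\mathbf Z$,

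$$V(\mathbf Q_k)=\|\boldsymbol\Pi_k\|,\qquad V(\mathbf Q_k+\mathbf Z)\le\|\boldsymbol\Pi_k+\mathbf Z\|. \tag{22}$$

For a finite interval $I$, write $\mathbf Z_I=\sum_{i\in I}\mathbf Z_i$ and $S_I=\sum_{i\in I}s(i)$.

*1) Amplitude Bounds:* If $i\le\tau_k+D$, then $i-D-1<\tau_k$, so (15) gives $\mathcal E(i-D-1)\le(1+\beta)\mathcal E_k$. By (11) and (7),

$$\|\mathbf p_i\|^2\le2\mu\mathcal E_k\le(\delta A_k/400)^2.$$

Since $\|\bar{\mathbf h}\|\le1$, the $k$th rule always produces $|g(i)|\le A_k$. The amplitudes are nondecreasing, so this bound holds for all $i\le\tau_k+D$. Thus, Lemma 4 applies to every finite epoch with $\boldsymbol\Pi_k\ne\mathbf0$.

*2) Growth Within an Epoch:* Let $I$ be a finite initial segment of $I_k$, possibly all of it. Treating its last sample separately, we get

$$\sum_{i\in I}\big(|g(i)|^2+\|\mathbf p_i\|^2\big)\le\beta\mathcal E_k+2A_k^2\le2\beta\mathcal E_k.$$

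For any average as in (14), $\mathsf Ez_h(i)\le(2\|\mathbf p_i\|+|g(i)|)^2\le5(|g(i)|^2+\|\mathbf p_i\|^2)$. Therefore, $\langle\boldsymbol\Pi,\mathbf Z_I\rangle\le\Pi_{00}(10\beta\mathcal E_k-\delta S_I)$ for all $\boldsymbol\Pi\in\mathcal C$, and

$$V(\mathbf Z_I)\le\max\{10\beta\mathcal E_k-\delta S_I,\ 0\}. \tag{23}$$

*3) Induction Over Epochs:* We claim that $V(\mathbf Q_k)\le\delta\mathcal E_k$. This holds for $k=1$, since $\mathbf Q_1=\mathbf0$. Assume it for some $k$ with $\tau_k<\infty$, and write $V=V(\mathbf Q_k)$ and $S=S_{I_k}$. There are three cases.

If $V\le\delta\mathcal E_k/2$, then (23) gives $V(\mathbf Q_{k+1})\le(\delta/2+10\beta)\mathcal E_k\le\delta\mathcal E_k$.

If $S\ge10\beta\mathcal E_k/\delta$, then (23) gives $V(\mathbf Q_{k+1})\le V$.

In the remaining case, $V>\delta\mathcal E_k/2$ and $S<10\beta\mathcal E_k/\delta$. In particular, $\boldsymbol\Pi_k\ne\mathbf0$. By (7) and (15), the last term in Lemma 4 is

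$$10^3m^4A_k^2/\delta^2=\delta\beta\mathcal E_k/10\le\delta S/4.$$

Lemma 4, together with (13) and (14), then yields

$$\langle\boldsymbol\Pi_k,\mathbf Z_{I_k}\rangle\le-\frac{\delta S}4(\boldsymbol\Pi_k)_{00}\le-\frac{\delta SV}8.$$

Using (22) and $\|\mathbf Z_{I_k}\|\le11S$, we obtain

$$V(\mathbf Q_{k+1})^2\le V^2-\frac{\delta SV}4+121S^2\le V^2-S\,\mathcal E_k\Big(\frac{\delta^2}8-\frac{1210\beta}\delta\Big)\le V^2.$$

In all three cases, $V(\mathbf Q_{k+1})\le\delta\mathcal E_k\le\delta\mathcal E_{k+1}$, which proves the claim.

*4) Arbitrary Horizons:* Every $N$ belongs to some epoch $I_k$. The claim and (23) give

$$V\Big(\sum_{i=0}^N\mathbf Z_i\Big)\le(\delta+10\beta)\mathcal E_k\le2\delta\,\mathcal E(N).$$

For $\|\mathbf h\|\le1$, the matrix $\boldsymbol\Pi(\mathbf h)$ lies in $\mathcal C$ and has norm at most two. The lemma now follows from (13). ∎
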